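\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}

\title{Approximately Stable Committees in Approval-based Elections\\ by Counting Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an approval-based election, each of $n$ voters approves some of the candidates, and $K$ candidates are to be selected. The selection is \emph{$\lambda$-approximately stable} if every nonempty set $T$ of candidates is preferred to it by fewer than $\lambda|T|n/K$ voters. Gao, Sun and Vondr\'ak showed that a $3.651$-approximately stable committee exists and can be found in randomized polynomial time. We give a short, self-contained proof of their theorem, with factor $3$ and a deterministic algorithm.

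The algorithm is a coarse, integer version of Phragm\'en's rule. In each of $K$ rounds every voter receives a coin, and candidates are bought by their supporters for $n$ coins each, in any order and with any split of the price. The analysis consists of the Cauchy--Schwarz inequality and one double count. Better factors are already known; the aim here is a simple proof.
\end{abstract}

\section{Introduction}

A basic task in social choice is to select a small body of representatives for a population with diverse opinions. Taking the most popular candidates can give every seat to a narrow majority, so one asks instead for proportionality: a group of voters should have influence over a share of the seats equal to its share of the population. The core, a notion from cooperative game theory, makes this precise by requiring that no group could do better by filling its share of the seats on its own. This paper shows that for approval ballots, very little is needed to meet this requirement up to a small constant factor.

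\subsection{ABC elections}

\begin{definition}[ABC election]
An \emph{approval-based committee (ABC) election} consists of a set $\cV$ of $n\ge1$ voters, a set $\cC$ of $m$ candidates, and an approval set $A_v\subseteq\cC$ for each $v\in\cV$. Subsets of $\cC$ are called \emph{committees}. Voter $v$ \emph{prefers} $T$ to $S$, written $T\succ_v S$, if $|A_v\cap T|>|A_v\cap S|$.
\end{definition}

\begin{definition}[Approximate stability]
Let $\lambda\ge1$. A committee $S$ of size $K\ge1$ is \emph{$\lambda$-approximately stable} if every nonempty $T\subseteq\cC$ satisfies
\[
|\{v\in\cV: T\succ_v S\}|<\frac{\lambda|T|n}{K}.
\]
The committees that satisfy this with $\lambda=1$ form the \emph{core} \cite{Aziz}.
\end{definition}

\begin{example}\label{ex}
Let $n=K=3$, $A_1=A_2=\{a,b,c\}$ and $A_3=\{d\}$. The committee $\{a,b,c\}$ is not in the core, because voter $3$ is entitled to one seat and prefers $\{d\}$. The committee $\{a,b,d\}$ is in the core.
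\end{example}

\subsection{Our Contributions and Techniques}

The main theorem of Gao, Sun and Vondr\'ak \cite{GSV} states that every ABC election has a $3.651$-approximately stable committee of any given size, and that one can be computed in randomized polynomial time. We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
For every ABC election and every integer $K$ with $1\le K\le m$, Algorithm~\ref{alg} returns a $3$-approximately stable committee of size $K$, however its free choices are made. It can be run deterministically with $O(Knm)$ arithmetic operations, and every coin count is an integer between $0$ and $nK$.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One coin per round}\label{alg}
$W\gets\emptyset$, and every voter starts with no coins\;
\For{$t=1,\dots,K$}{
  give every voter one coin\;
  \ForEach{$c\in\cC\setminus W$, in any order}{
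    \If{the voters who approve $c$ hold at least $n$ coins in total}{
      they pay any $n$ of these coins for $c$, and $c$ is added to $W$\;
    }
  }
}
\Return any committee $S\supseteq W$ of size $K$\;
\end{algorithm}

In Example~\ref{ex}, with the candidates scanned alphabetically, the algorithm buys $a$ in the second round and $b$ and $d$ in the third.

The idea of the proof is as follows. A voter who prefers $T$ to $W$ may have spent many of her coins on members of $T$. Few voters can do this, since each member is paid at most $n$ coins. Otherwise, suppose she approves $k$ unelected members of $T$. She then approves fewer than $k$ winners outside $T$, so most of her coins go into fewer than $k$ payments or remain unspent. Because the coins arrive one at a time, she must save up for these payments, and her average balance is at least of order $K/k$. This balance is available to each of the $k$ unelected candidates, so in an average round she offers them a total of order $K$. Few voters can do this either, since an unelected candidate is always offered fewer than $n$ coins.

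The proof in \cite{GSV} computes a Lindahl equilibrium, rounds it with a strongly Rayleigh distribution, and controls the rounding by tail bounds. It continues with a greedy phase and a recursion with numerically optimized parameters, and its base case is the computer-assisted theorem of Peters \cite{Peters} for $K\le 8$. We use none of these steps and no result from the literature.

\paragraph{A note on recent work and attribution.}
Two results obtained since \cite{GSV} also imply its main theorem. Becker, Greger and Peters \cite{BGP} proved that the core itself is nonempty and that a member can be found in polynomial time. Their conclusion is stronger than ours and takes considerably more work. They develop a new objective, harmonic entropy, bound its change when a candidate is added or removed, and run a local search that evaluates it by linear programming.

The closest work is that of Lin and Wang \cite{LW}. As reported in \cite[Section~1]{BGP}, they show that the sequential Phragm\'en rule is $2$-approximately stable, and that statement prompted our approach. We have not seen their proof, so we cannot compare the two analyses line by line, and they may overlap. The algorithms can be compared. In Phragm\'en's rule \cite{Janson,PS}, voters earn money continuously. One computes the rational time at which each candidate would become affordable, elects the earliest, and empties the accounts of its supporters. Theorem~\ref{thm:main} shows that the continuous clock, the choice of the earliest candidate and the emptying of accounts can all be dropped. With smaller coins, the same algorithm also reaches the factor $2$ (Corollary~\ref{cor}).

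The gradual release of money thus comes from Phragm\'en's rule. Sums of squares were used to analyze that rule by Skowron \cite{Sk21}, in bounding its proportionality degree. Charging the elected members of $T$ through payments and the unelected ones through unspent money is the usual way to derive stability from prices \cite{PPSS,BGP}.

\subsection{Other Related Work}

For arbitrary monotone preferences, Jiang, Munagala and Wang \cite{JMW} proved that $32$-approximately stable committees exist, building on the stable lotteries of \cite{CJMW}. Our argument is specific to approval ballots. Casey \cite{Casey} explains the rule of \cite{BGP} as a generalization of Proportional Approval Voting to capped payments, and Skowron \cite{Sk26} extends it to obtain the core up to one for participatory budgeting with additive utilities.

\subsubsection*{Utility-based approximations}
One can also relax the core by requiring each deviating voter to gain a large factor in utility, with no change in the size of the group. Proportional Approval Voting achieves a factor of $2$ in this sense \cite{PS}. This is a different guarantee from the one studied here.

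\section{Preliminaries}

Fix a run of Algorithm~\ref{alg}. From now on $W$ denotes the set of all candidates bought during the run, and $N_c=\{v\in\cV:c\in A_v\}$ is the set of supporters of $c$. Let $b_v(t)$ be the number of coins that voter $v$ holds just before she receives her coin in round $t$, and put
\[
B_v=\sum_{t=1}^{K}\bigl(2b_v(t)+1\bigr).
\]
The summands are chosen to match the identity $x^2=1+3+\dots+(2x-1)$.

\section{Computation and analysis of approximately stable committees}

\subsection{Key Steps in the Analysis}

We bound the quantities $B_v$ from above for the supporters of an unelected candidate, and from below for a voter who would like to deviate.

\begin{lemma}\label{lem:candidate}
Every $c\in\cC\setminus W$ satisfies $\sum_{v\in N_c}B_v<3nK$.
\end{lemma}

\begin{proof}
In each round, the supporters of $c$ hold fewer than $n$ coins when $c$ is examined, and they receive nothing more until the next round. They also start with no coins. Hence $\sum_{v\in N_c}b_v(t)<n$ for every $t$, and so $\sum_{v\in N_c}B_v<K(2n+|N_c|)\le 3nK$.
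\end{proof}

\begin{lemma}\label{lem:voter}
Suppose that $T\succ_v W$, and let $y_v$ be the number of coins that $v$ paid for members of $T$. Then
\[
K^2\le 2Ky_v+|A_v\cap(T\setminus W)|\cdot B_v .
\]
\end{lemma}

\begin{proof}
Let $k=|A_v\cap(T\setminus W)|$. Sort the other $K-y_v$ coins that $v$ received into piles: one for each candidate in $A_v\cap(W\setminus T)$, containing the coins she paid for it, and one for the coins she never spent. Since $T\succ_v W$, we have $|A_v\cap(W\setminus T)|<k$, so there are at most $k$ piles. Let $x_1,x_2,\dots$ be their sizes.

The coins of a pile are spent all at once or not at all. So if the $j$th coin of a pile arrives in round $t$, then $v$ still holds the previous $j-1$, and $2j-1\le 2b_v(t)+1$. Different coins arrive in different rounds, so summing over all coins in all piles gives $\sum_i x_i^2\le B_v$. By the Cauchy--Schwarz inequality,
\[
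K^2-2Ky_v\le (K-y_v)^2=\Bigl(\sum_i x_i\Bigr)^2\le k\sum_i x_i^2\le kB_v. \qedhere
\]
\end{proof}

\subsection{The Full Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $nK$ coins in all and each purchase uses $n$ of them. Hence $|W|\le K\le m$, and the committee $S$ exists. Each of the $K$ rounds examines at most $m$ candidates, and counting or collecting the coins for one candidate takes $O(n)$ operations on integers between $0$ and $nK$.

Let $T\subseteq\cC$ be nonempty, and let $D=\{v\in\cV:T\succ_v S\}$. Since $W\subseteq S$, every $v\in D$ also prefers $T$ to $W$. The members of $T$ were paid $n|T\cap W|$ coins in total, so summing Lemma~\ref{lem:voter} over $v\in D$ gives
\begin{equation}\label{eq:count}
K^2|D|\le \sum_{c\in T\cap W}2nK+\sum_{c\in T\setminus W}\ \sum_{v\in N_c}B_v .
\end{equation}
By Lemma~\ref{lem:candidate}, each $c\in T$ contributes less than $3nK$ to the right-hand side. Therefore $|D|<3|T|n/K$.
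\end{proof}

This completes the proof of the theorem of \cite{GSV}. We end by noting that a change of parameters improves the factor.

\begin{corollary}\label{cor}
For every ABC election and every integer $K$ with $1\le K\le m$, running Algorithm~\ref{alg} for $L=K(K+2)$ rounds, with a price of $Q=n(K+1)$ coins per candidate, gives a $2$-approximately stable committee of size $K$ in $O(K^2nm)$ arithmetic operations.
\end{corollary}

\begin{proof}
We have $|W|\le nL/Q<K+1$, so again $|W|\le K$. Define $B_v$ by summing over all $L$ rounds. The proof of Lemma~\ref{lem:candidate} now gives $\sum_{v\in N_c}B_v<L(2Q+n)$ for $c\notin W$, and Lemma~\ref{lem:voter} holds with $L$ in place of $K$. In \eqref{eq:count}, the left-hand side becomes $L^2|D|$ and each member of $T\cap W$ contributes $2QL$. Hence $L^2|D|<L(2Q+n)|T|$, that is,
\[
|D|<\frac{2K+3}{K+2}\cdot\frac{|T|n}{K}<\frac{2|T|n}{K}. \qedhere
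\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aziz}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman and T.~Walsh,
\emph{Justified representation in approval-based committee voting},
Social Choice and Welfare \textbf{48} (2017), 461--485.

\bibitem{BGP}
P.~Becker, M.~Greger and D.~Peters,
\emph{Existence of the core in approval-based committee elections},
arXiv:2609.11912, 2026, revised version.

\bibitem{Casey}
M.~M.~Casey,
\emph{Two paths to Core+},
arXiv:2612.06283, 2026.

\bibitem{CJMW}
Y.~Cheng, Z.~Jiang, K.~Munagala and K.~Wang,
\emph{Group fairness in committee selection},
EC 2019, arXiv:1905.04438.

\bibitem{GSV}
D.~Gao, Y.~Sun and J.~Vondr\'ak,
\emph{Computation of approximately stable committees in approval-based elections},
arXiv:2508.00130, 2025.

\bibitem{Janson}
S.~Janson,
\emph{Phragm\'en's and Thiele's election methods},
arXiv:1611.08826, 2016.

\bibitem{JMW}
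Z.~Jiang, K.~Munagala and K.~Wang,
\emph{Approximately stable committee selection},
STOC 2020, arXiv:1910.14008.

\bibitem{LW}
Lin and C.~Wang, 2026.
Result on the sequential Phragm\'en rule, cited as reported in \cite[Section~1]{BGP}.

\bibitem{Peters}
D.~Peters,
\emph{The core of approval-based committee elections with few seats},
IJCAI 2025, 4014--4022.

\bibitem{PPSS}
D.~Peters, G.~Pierczy\'nski, N.~Shah and P.~Skowron,
\emph{Market-based explanations of collective decisions},
AAAI 2021.

\bibitem{PS}
D.~Peters and P.~Skowron,
\emph{Proportionality and the limits of welfarism},
EC 2020.

\bibitem{Sk21}
P.~Skowron,
\emph{Proportionality degree of multiwinner rules},
EC 2021.

\bibitem{Sk26}
P.~Skowron,
\emph{Core up-to-one for participatory budgeting with additive utilities},
arXiv:2609.15928, 2026.

\end{thebibliography}

\end{document}
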